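\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathscr F}
\newcommand{\X}{\mathbf X}
\newcommand{\DD}{\Delta^n_k}
\newcommand{\eps}{\varepsilon}
\newcommand{\ucp}{\overset{\text{u.c.p.}}{\longrightarrow}}
\newcommand{\BSS}{$\mathcal{BSS}$}

\title{A canonical stochastic integral for Brownian semistationary processes with stochastic correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

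\begin{document}
\maketitle

\begin{abstract}
We construct an integral calculus for multivariate Brownian semistationary processes with adapted volatility and correlation. The kernels are $x^{\delta_j}$ times a $C^1$ function, with $|\delta_j|<\frac12$ and $\delta_i+\delta_j>-\frac12$ for $i\ne j$. The spot covariance is H\"older continuous in every $L^p$, with a positive exponent larger than each $-(\delta_i+\delta_j)$. For two correlated components with $\delta_1+\delta_2<0$, the Riemann sums of the first against the second converge for exactly one weight on the right endpoint, namely $\sin(\pi\delta_2)/(\sin(\pi\delta_1)+\sin(\pi\delta_2))$. Nothing has to be subtracted, and the weight may be estimated from the same observations. If no correlated pair has $\delta_i=-\delta_j\neq0$, random staircase interpolations with these weights converge, along all deterministic partitions with vanishing mesh, to a single geometric rough path. Examples show that none of the three restrictions relating the exponents can be dropped.
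\end{abstract}

\section{Introduction}
This article constructs stochastic integrals, and solutions of differential equations, for vectors of correlated processes which are not semimartingales.

For two continuous semimartingales $X^1,X^2$ the picture is classical. Write $\DD X=X_{k/n}-X_{(k-1)/n}$ and, for $\theta\in\R$,
\begin{equation}\label{sums}
I_n^\theta(t)=\sum_{k=1}^{\lfloor nt\rfloor}\Big((1-\theta)X^1_{(k-1)/n}+\theta X^1_{k/n}\Big)\DD X^2 .
\end{equation}
These sums converge for every $\theta$. The limit is the It\^o integral for $\theta=0$ and the Stratonovich integral for $\theta=\frac12$. Different weights are linked by the realised covariation:
\begin{equation}\label{link}
I_n^\theta(t)-I_n^{\theta'}(t)=(\theta-\theta')\sum_{k=1}^{\lfloor nt\rfloor}\DD X^1\,\DD X^2 .
\end{equation}

\citet{GV17} studied the realised covariation of a bivariate Brownian semistationary (\BSS) process with stochastic correlation $\rho$ and volatilities $\sigma^1,\sigma^2$. If the kernels behave like $x^{\delta_1}$ and $x^{\delta_2}$ at zero, with negative exponents, their law of large numbers says that it grows like a multiple of $n^{-\delta_1-\delta_2}\int_0^t\sigma^1_s\sigma^2_s\rho_s\,ds$. By \eqref{link}, \emph{at most one} weight can then give convergent sums. We ask whether there is one, and whether a calculus can be built on it.

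We answer both questions positively for $-\frac12<\delta_1+\delta_2<0$, when the kernels are powers times $C^1$ functions and the spot covariance is H\"older continuous in all $L^p$ with exponent $\alpha>-(\delta_1+\delta_2)$. The weight is
\begin{equation}\label{star}
\theta^*=\frac{\sin(\pi\delta_2)}{\sin(\pi\delta_1)+\sin(\pi\delta_2)} .
\end{equation}
It does not involve the volatilities, the correlation, or the shape of the kernels away from zero. It is It\^o's weight when $\delta_2=0$ and Stratonovich's when $\delta_1=\delta_2$. In all other cases both classical conventions diverge for correlated components, and so does the area of the piecewise linear interpolation.

Our main theorem extends this to any dimension and to all iterated integrals. In each sampling interval we move the coordinates one at a time, in a random order whose pairwise probabilities are given by \eqref{star}. When all exponents are negative, independent exponential clocks produce such an order. The resulting staircases converge to a geometric rough path, provided that the lower bounds above hold for every pair and that no correlated pair has $\delta_i=-\delta_j\ne0$. One of the components may be arbitrarily rough. We obtain line integrals with the ordinary chain rule, and a convergent splitting scheme for differential equations driven by the process.

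\BSS{} processes were introduced by \citet{BS09} as models for turbulence. Their multivariate theory has concentrated on limit theorems for statistics such as the realised covariation, see \citet{GV17,GV19} and \citet{PV19}. An integral based on Malliavin calculus was defined by \citet{BBPV14}. In the theory of rough paths of \citet{L98}, every H\"older path has some lift \citep{LV07}, but the choice is arbitrary. Canonical lifts are known for Gaussian processes with independent components \citep{CQ02,FV10}. The work closest to ours comes from rough volatility, where a fractional process is correlated with a Brownian motion. There \citet{BFGMS20} renormalise the divergent Wong--Zakai approximations, \citet{FT24} construct a partial rough path, and \citet{BFGJ24} construct a full one and approximate it by the lead--lag paths of \citet{FHL16}; see also \citet{HP26}. This is the case $\delta_2=0$, $\theta^*=0$, in which the It\^o integral is available from the start. For stationary Gaussian noises one can also subtract divergent constants \citep{CH16,BCF17}. In our setting the corresponding counterterm would be a random process built from the unobserved volatility and correlation. We know of no earlier lift without counterterms for correlated components with distinct non-zero exponents and $\delta_1+\delta_2<0$, even when volatility and correlation are constant.

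Some of our tools are borrowed. Splitting in a random order appears in \citet{NV08}. The covariance formula behind \eqref{star} is that of multivariate fractional Brownian motion \citep{ACLP13}. Our summation argument adapts the stochastic sewing lemma of \citet{Le20}, in the shifted form of \citet{MP24}, and weighting words by the regularity of their letters follows \citet{G16}. The main new estimate is Proposition \ref{key}. It shows that the cancellation produced by \eqref{star} survives both nonlinear integrands and adapted coefficients.

Section \ref{S2} describes the model and the approximations. The results are stated in Section \ref{S3} and discussed in Section \ref{S4}. Section \ref{S5} contains the proofs, and Appendix \ref{A} the background results which they use.

\section{The setting}\label{S2}
Let $(\Omega,\F,(\F_t)_{t\in\R},\mathbb P)$ satisfy the usual conditions and carry a finite vector $B$ of independent $\F_t$-Brownian measures. We fix $d\ge2$ and the time horizon $[0,1]$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and u.c.p.\ convergence means uniform convergence on $[0,1]$ in probability.

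\begin{definition}[\BSS{} process with stochastic correlation]
For $j=1,\dots,d$, let $\sigma^j$ be a progressively measurable process, and let $dW^j_t=u^j_t\cdot dB_t$ for a progressively measurable unit vector $u^j$. Put
\[
\rho^{ij}=u^i\cdot u^j,\qquad dM^j=\sigma^j\,dW^j,\qquad c^{ij}=\sigma^i\sigma^j\rho^{ij},
\]
so that $d[M^i,M^j]_t=c^{ij}_t\,dt$. Given kernels $g_j$ vanishing on $(-\infty,0]$, define $X=(X^1,\dots,X^d)$ by
\[
X^j_t=\int_{-\infty}^tg_j(t-s)\,dM^j_s .
\]
A pair $i\ne j$ is \emph{uncorrelated} if $c^{ij}_t=0$ a.s.\ for each $t\in[0,1]$, and \emph{correlated} otherwise.
\end{definition}

\subsection{Conditions on the kernels and the covariance}
\begin{assumption}\label{A1}
For $x>0$ we have $g_j(x)=x^{\delta_j}L_j(x)$, where $\delta_j\in(-\frac12,\frac12)$, $L_j\in C^1([0,\infty))$ and $L_j(0)=1$. Moreover $g_j,g_j'\in L^2((1,\infty))$.
\end{assumption}

We write $H_j=\delta_j+\frac12$ and $\delta_*=\min_{i\ne j}(\delta_i+\delta_j)$.

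\begin{assumption}\label{A2}
We have $\delta_*>-\frac12$, and no correlated pair satisfies $\delta_i=-\delta_j\ne0$.
\end{assumption}

\begin{assumption}\label{A3}
There is $\alpha>\max(0,-\delta_*)$ such that, for all $p<\infty$ and $s,t\in\R$,
\[
\|c_t\|_p\le C_p,\qquad \|c_t-c_s\|_p\le C_p|t-s|^\alpha .
\]
\end{assumption}

Under these assumptions $X$ has a continuous version, which we use throughout.

\begin{example}
The Gamma kernels $x^{\delta_j}e^{-\lambda_jx}$, $\lambda_j>0$, satisfy Assumption \ref{A1}. In Assumption \ref{A3} the diffusive exponent $\alpha=\frac12$ is always sufficient. Thus one may take a stationary Jacobi diffusion for the correlation and exponentials of stationary Ornstein--Uhlenbeck processes for the volatilities.
\end{example}

Unlike \citet{GV17}, we do not allow a general slowly varying factor in the kernels, and we ask for moments. On the other hand, our kernels need not be monotone, and volatility and correlation may depend on $B$.

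\subsection{Staircase approximations}
\begin{definition}[Routes and rules]
A \emph{route} is a sequence $e=(e^0,\dots,e^m)$ in $\{0,1\}^d$ from $(0,\dots,0)$ to $(1,\dots,1)$ in which consecutive terms differ in exactly one coordinate. For $i\ne j$ put
\[
\theta_{ij}(e)=\sum_{l=1}^me_i^l\,(e^l_j-e^{l-1}_j).
\]
A \emph{rule} is a probability law on a finite set of routes. Its \emph{weights} $\theta_{ij}$ are the means of the $\theta_{ij}(e)$.
\end{definition}

Summation by parts gives $\theta_{ij}+\theta_{ji}=1$. If every coordinate moves only once, $\theta_{ij}$ is the probability that coordinate $i$ moves before coordinate $j$.

Let $\Pi$ be a deterministic partition of $[0,1]$, with mesh $|\Pi|$. On an extension of the probability space, draw one route from the rule for each interval of $\Pi$, independently of each other and of $\F$. The \emph{staircase} $X^\Pi$ is the piecewise linear path which, on an interval $[s,t]$ with route $e$, visits the points
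\[
\big(X^j_s+e^l_j(X^j_t-X^j_s)\big)_{j\le d}\quad\text{at the times}\quad s+\tfrac lm(t-s),\qquad l=0,\dots,m .
\]

\begin{definition}[Balanced rule]
Put
\[
\theta^*_{ij}=\frac{\sin(\pi\delta_j)}{\sin(\pi\delta_i)+\sin(\pi\delta_j)}\quad\text{if }\delta_i+\delta_j<0,\qquad\qquad\theta_{ij}^*=\frac12\quad\text{if }\delta_i=\delta_j=0 .
\]
Under Assumption \ref{A2}, a rule is \emph{balanced} if $\theta_{ij}=\theta^*_{ij}$ for all correlated pairs with $\delta_i+\delta_j\le0$.
\end{definition}

The value $\frac12$ is just the Stratonovich convention for two semimartingale components. In both cases
\begin{equation}\label{balance}
\theta^*_{ij}\sin(\pi\delta_i)=\theta^*_{ji}\sin(\pi\delta_j).
\end{equation}

\begin{remark}[Balanced rules exist]\label{clocks}
Suppose that all $\delta_j\le0$. Take independent standard exponential variables $E_j$ and move the coordinates in increasing order of $E_j|\sin(\pi\delta_j)|$, breaking ties uniformly at random. Then $i$ precedes $j$ with probability $\theta^*_{ij}$.

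If the exponents have mixed signs, $\theta^*_{ij}$ may lie outside $[0,1]$. In that case, begin the route with a bounded random number of turns around the $(i,j)$-face of the cube at the origin. Each turn changes $\theta_{ij}(e)$ by $\pm1$, according to its direction, and does not affect the other pairs. So every real array with $\theta_{ij}+\theta_{ji}=1$ is attained by some rule.
\end{remark}

\section{Results}\label{S3}
\subsection{The rough path above a multivariate \BSS{} process}
For a Lipschitz path $x$, let $S(x)$ be the collection of its iterated integrals. The $\eta$-H\"older rough path distance is denoted by $\varrho_\eta$; see Appendix \ref{RP}.

\begin{theorem}[Canonical lift]\label{main}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, and let $0<\eta<\min_jH_j$. There exist a random geometric $\eta$-H\"older rough path $\X$ above $X$ and a number $\eps_0>0$ with the following property. For every balanced rule and every $p<\infty$ there is a constant $C$ such that
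\[
\big\|\varrho_\eta\big(S(X^\Pi),\X\big)\big\|_p\le C\,|\Pi|^{\eps_0}
\]
for all deterministic partitions $\Pi$. The limit is the same for all balanced rules, and $\X_{s,t}$ is a.s.\ a measurable function of $(X_u)_{s\le u\le t}$.
\end{theorem}

Integrals against $X$ and equations driven by $X$ will be understood with respect to $\X$. We put $x_+^\delta=x^\delta1_{\{x>0\}}$ and
\[
\kappa_{ij}=\int_\R\big((1-x)_+^{\delta_i}-(-x)_+^{\delta_i}\big)\big((1-x)_+^{\delta_j}-(-x)_+^{\delta_j}\big)\,dx .
\]
This constant is positive if $i=j$, and also if $\delta_i+\delta_j\ne0$ by \eqref{kappa} below.

\begin{corollary}\label{calc}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. Use a balanced rule and let $|\Pi|\to0$.
\begin{enumerate}
\item[(i)] For $f\in C^\infty(\R^d)$ we have $\int_0^\cdot f(X^\Pi)\,dX^{\Pi,j}\ucp\int_0^\cdot f(X)\,dX^j$, and
\[
f(X_t)=f(X_0)+\sum_{j=1}^d\int_0^t\partial_jf(X)\,dX^j .
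\]
\item[(ii)] Let $V_1,\dots,V_d$ be smooth vector fields on a Euclidean space, bounded with all their derivatives. The solution of the ordinary equation $dZ=\sum_jV_j(Z)\,dX^{\Pi,j}$, $Z_0=z$, converges u.c.p.\ to the solution of $dZ=\sum_jV_j(Z)\,dX^j$, $Z_0=z$.
\item[(iii)] If $Z^j=\int_0^\cdot f_j(X)\,dX^j$ with $f_j\in C^\infty(\R^d)$, then for all $i,j$, as $n\to\infty$,
\[
n^{\delta_i+\delta_j}\sum_{k=1}^{\lfloor nt\rfloor}\DD Z^i\,\DD Z^j\ucp\kappa_{ij}\int_0^tf_i(X_s)f_j(X_s)\,c^{ij}_s\,ds .
\]
\end{enumerate}
\end{corollary}

With the clocks of Remark \ref{clocks}, part (ii) is a splitting scheme: on $[s,t]$ one follows the flow of each $V_j$ for the time $X^j_t-X^j_s$, in the order in which the clocks ring. Part (iii) carries the law of large numbers over to integral processes, a direction proposed in the conclusion of \citet{GV17}.

\subsection{The unique convergent Riemann sum}
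Let $d=2$, $\delta=\delta_1+\delta_2$ and $\theta^*=\theta^*_{12}$. For $f\in C^\infty(\R)$ set
\[
I_n^\theta(f)_t=\sum_{k=1}^{\lfloor nt\rfloor}\Big((1-\theta)f(X^1_{(k-1)/n})+\theta f(X^1_{k/n})\Big)\DD X^2 .
\]
To estimate the weight we use a change-of-frequency statistic, as in \citet{CHPP13}:
\[
V^{ij}_h(t)=\sum_{1\le k\le t/h}(X^i_{kh}-X^i_{(k-1)h})(X^j_{kh}-X^j_{(k-1)h}),\qquad
\hat\delta_j=\frac12\log_2\frac{V^{jj}_{2/n}(1)}{V^{jj}_{1/n}(1)} .
\]
Let $\hat\theta_n$ be given by \eqref{star} with $\hat\delta_j$ in place of $\delta_j$, and by $\frac12$ when that expression is undefined.

\begin{theorem}\label{riemann}
Suppose that $d=2$, that $-\frac12<\delta<0$, and that Assumptions \ref{A1} and \ref{A3} hold. Let $f\in C^\infty(\R)$.
\begin{enumerate}
\item[(i)] $I_n^{\theta^*}(f)\ucp\int_0^\cdot f(X^1)\,dX^2$.
\item[(ii)] For every $\theta\in\R$,
\[
n^{\delta}I_n^\theta(f)_t\ucp(\theta-\theta^*)\,\kappa_{12}\int_0^tf'(X^1_s)\,\sigma^1_s\sigma^2_s\rho^{12}_s\,ds .
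\]
The same limit holds for $n^\delta\int_0^tf(X^{\Pi,1})\,dX^{\Pi,2}$, with $\Pi=\{k/n\}$ and any rule with $\theta_{12}=\theta$.
\item[(iii)] If $\int_0^1c^{jj}_s\,ds>0$ a.s.\ for $j=1,2$, then $I_n^{\hat\theta_n}(f)\ucp\int_0^\cdot f(X^1)\,dX^2$.
\end{enumerate}
\end{theorem}

Take $f(x)=x$ in (ii). For a correlated pair, $\theta^*$ is then the only weight for which \eqref{sums} converges u.c.p. Likewise, the condition $\theta_{ij}=\theta^*_{ij}$ in Theorem \ref{main} is necessary for each correlated pair with $\delta_i+\delta_j<0$. Part (iii) computes the integral from the discrete observations alone.

\begin{example}
For $\delta_1=-\frac16$ and $\delta_2=-\frac14$ the weight is $2-\sqrt2$. If the pair is correlated, the left-point and trapezoidal sums \eqref{sums} grow like $n^{5/12}$.
\end{example}

\subsection{Sharpness of the conditions}
\begin{theorem}\label{sharp}
Let $d=2$. Take Gamma kernels with $|\delta_j|<\frac12$, volatilities $\sigma^1=\sigma^2=1$, and a deterministic correlation $\rho$. In each of the following cases there is no $\theta\in\R$ for which the sums $I_n^\theta(1)$ in \eqref{sums} converge in probability.
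\begin{enumerate}
\item[(a)] $\delta_1+\delta_2\le-\frac12$, and $\rho\in(-1,1)$ is constant.
\item[(b)] $\delta_1=-\delta_2\ne0$, and $\rho\ne0$ is constant.
\item[(c)] $\delta_1$ and $\delta_2$ are negative and distinct, $\delta_1+\delta_2>-\frac12$, and $\rho\colon\R\to(0,1)$ is a suitable H\"older function of exponent $-(\delta_1+\delta_2)$.
\end{enumerate}
\end{theorem}

Averaging $\int_0^1X^{\Pi,1}\,dX^{\Pi,2}$ over the routes gives $I_n^{\theta_{12}}(1)$. Hence in these cases the conclusion of Theorem \ref{main} fails for every rule. Case (a) is the analogue of the obstruction found by \citet{CQ02} at Hurst index $\frac14$. Cases (b) and (c) are caused by the correlation.

\section{Conclusion}\label{S4}
For semimartingales the realised covariation is finite, and the choice between It\^o and Stratonovich integration is a convention. For the correlated \BSS{} processes considered here with $\delta_1+\delta_2<0$ it diverges, and the roughness exponents make the choice. The one surviving integral can be computed from data, obeys the ordinary chain rule, and extends to differential equations.

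We have not treated general slowly varying factors in the kernels, for which the weights may have to depend on the mesh, nor partitions by stopping times. We have also not optimised the exponent $\eps_0$, and the limit law of the discretisation error remains to be found.

\section{Proofs}\label{S5}
\subsection{Notation and preliminary estimates}
Throughout, $p\ge2$. Constants implicit in $\lesssim$ may depend on $p$, the model, the rules, fixed exponents, and the polynomial or word under consideration. They never depend on times or partitions. By Assumption \ref{A3} and the inequalities of Burkholder--Davis--Gundy and Minkowski,
\begin{equation}\label{bdg}
\Big\|\int f\,dM^j\Big\|_p\lesssim\|f\|_{L^2}\qquad\text{for deterministic }f\in L^2(\R).
\end{equation}
We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\R)$, and
\[
\varphi^j_{s,t}(x)=g_j(t-x)-g_j(s-x),\qquad\psi^j_{s,t}(x)=(t-x)_+^{\delta_j}-(s-x)_+^{\delta_j}.
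\]
Thus $X^j_t-X^j_s=\int\varphi^j_{s,t}\,dM^j$.

\begin{lemma}\label{kernel}
Let Assumption \ref{A1} hold, let $0\le s<t\le1$, and put $h=t-s$.
\begin{enumerate}
\item[(a)] $\|\varphi^j_{s,t}\|_{L^2}+\|\psi^j_{s,t}\|_{L^2}\lesssim h^{H_j}$, and $\|\varphi^j_{s,t}1_{(-\infty,s-r]}\|_{L^2}\lesssim hr^{H_j-1}$ for $0<r\le1$.
\item[(b)] $\|\varphi^j_{s,t}-\psi^j_{s,t}\|_{L^2}\lesssim h$.
\item[(c)] If $\gamma<1$, $\gamma\le H_i+H_j$ and $h\le\ell\le1$, then
\[
\int_{s-\ell}^s|g_i(s-x)\varphi^j_{s,t}(x)|\,dx\lesssim\ell^{H_i+H_j}(h/\ell)^\gamma .
\]
\item[(d)] For $s<u<t$ we have $\langle\psi^i_{s,u},\psi^j_{u,t}\rangle=\sin(\pi\delta_j)\,J_{ij}(s,u,t)$, where
\[
J_{ij}(s,u,t)=\frac{\Gamma(1+\delta_i)\Gamma(1+\delta_j)\Gamma(1-\delta_i-\delta_j)}{\pi}\int_s^u\!\!\int_u^t(y-x)^{\delta_i+\delta_j-1}\,dy\,dx
\]
is positive and symmetric in $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $(0,2]$ we have $|g_j(x)|\lesssim x^{\delta_j}$ and $|g_j'(x)|\lesssim x^{\delta_j-1}$.

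(a) By Minkowski's inequality the tail is at most $h\|g_j'\|_{L^2(r,\infty)}\lesssim hr^{H_j-1}$. For the full norm take $r=h$ and add $2\|g_j\|_{L^2(0,2h)}$. The bound for $\psi$ follows by scaling.

(b) The function $g_j(x)-x_+^{\delta_j}$ is locally absolutely continuous on $\R$. Its derivative is $O(x^{\delta_j})$ as $x\downarrow0$ and belongs to $L^2(\R)$. Apply Minkowski's inequality again.

(c) Splitting at $s-x=h$, we bound the integral by a multiple of
\[
h^{H_i+H_j}+h\int_h^\ell x^{H_i+H_j-2}\,dx\le\ell^{H_i+H_j-\gamma}\Big(h^\gamma+h\int_h^\infty x^{\gamma-2}\,dx\Big).
\]

(d) Suppose first that $\delta_i,\delta_j>0$. Then $\psi^i_{s,u}(z)=\int_s^u\delta_i(x-z)_+^{\delta_i-1}dx$, and for $x<y$,
\[
\int_\R(x-z)_+^{\delta_i-1}(y-z)_+^{\delta_j-1}\,dz=\frac{\Gamma(\delta_i)\Gamma(1-\delta_i-\delta_j)}{\Gamma(1-\delta_j)}(y-x)^{\delta_i+\delta_j-1}.
\]
The claim follows from $\Gamma(\delta_j)\Gamma(1-\delta_j)=\pi/\sin(\pi\delta_j)$. Both $\int\psi^i_{s,u}\psi^j_{u,t}$ and $\sin(\pi\delta_j)J_{ij}$ are analytic in the two exponents on $|\operatorname{Re}\delta_i|,|\operatorname{Re}\delta_j|<\frac12$. So the identity holds throughout this range.
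\end{proof}

Expanding $\psi_{0,1}=\psi_{0,1/2}+\psi_{1/2,1}$ and using (d) and scaling, we find for $\delta=\delta_i+\delta_j\ne0$ that
\begin{equation}\label{kappa}
\kappa_{ij}=\frac{\Gamma(1+\delta_i)\Gamma(1+\delta_j)\Gamma(1-\delta)}{\pi(1+\delta)}\cdot\frac{\sin(\pi\delta_i)+\sin(\pi\delta_j)}{\delta}>0 .
\end{equation}

\subsection{Proof of Theorem \ref{main}}
By Assumptions \ref{A2} and \ref{A3} we can fix $\gamma\in(\frac12,1)$ with $1-\alpha<\gamma\le1+\delta_*$. In particular, $\gamma\le H_i+H_j$ for $i\ne j$. Next fix $\beta\in(1-\gamma,\min(\alpha,\frac12))$ so close to $1-\gamma$ that
\begin{equation}\label{eps}
\eps:=\gamma+\beta-1\le\min_jH_j,\qquad\text{and}\qquad\eps\le\delta_i+\delta_j\ \text{ whenever }\delta_i+\delta_j>0 .
\end{equation}
Note that $0<\eps<\gamma-\frac12$. We first study line integrals of polynomials over one step, then sum over the steps, and finally pass to iterated integrals.

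\subsubsection{The one-step estimate}
Fix an index $j$, a polynomial $F$ on $\R^d$, and $0\le a<b\le1$. Put
\[
\ell=b-a,\qquad Y^i_t=\ell^{-H_i}(X^i_t-X^i_a),\qquad Y(\tau)=(Y^1_{\tau_1},\dots,Y^d_{\tau_d})\quad\text{for }\tau\in[a,b]^d .
\]
For a route $e$ and $a\le s\le t\le b$, let $\tau^l=(s+(t-s)e^l_i)_{i\le d}$. Define a linear functional on functions $\Psi$ of $\tau$ by
\[
\Lambda^e_{s,t}\Psi=\sum_{l:\ e^l_j\ne e_j^{l-1}}\big(\Psi(\tau^l)-\Psi(\tau^{l-1})\big),
\]
and let $\Lambda_{s,t}$ be its mean under the rule. Set
\[
A^e_{s,t}=\Lambda^e_{s,t}F(Y),\qquad A_{s,t}=\Lambda_{s,t}F(Y).
\]
Then $A^e_{s,t}$ is the integral of $\partial_jF(y)\,dy_j$ along the staircase from $Y_s$ to $Y_t$ with route $e$.

We call a functional \emph{mixed} if it annihilates every function that does not depend on $\tau_j$, and every function that depends only on $\tau_j$. On these two classes $\Lambda^e_{s,t}$ gives $0$ and $\Psi(t)-\Psi(s)$, respectively. Hence the functionals
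\begin{equation}\label{two}
\Lambda_{s,t}-\Lambda_{s,u}-\Lambda_{u,t}\qquad\text{and}\qquad\Lambda_{s,t}-\Lambda'_{s,t}
\end{equation}
are mixed, where the prime refers to a second rule. So is $\Lambda^e_{s,t}-\Lambda_{s,t}$.

Write $f_{s,t}=f(t)-f(s)$. For a product $\Psi(\tau)=f(\tau_i)k(\tau_j)$ with $i\ne j$, we have $\Lambda_{s,t}\Psi=(f(s)+\theta_{ij}f_{s,t})k_{s,t}$. On such a product the functionals \eqref{two} therefore take the values
\begin{equation}\label{product}
\theta_{ij}f_{u,t}k_{s,u}-\theta_{ji}f_{s,u}k_{u,t}\qquad\text{and}\qquad(\theta_{ij}-\theta'_{ij})f_{s,t}k_{s,t}.
\end{equation}

\begin{proposition}\label{key}
Let $a\le s<u<t\le b$, and put
\[
h=t-s,\qquad q=(h/\ell)^\gamma,\qquad\omega(v)=\frac h{h+t-v}.
\]
Let $\Lambda$ be one of the functionals \eqref{two}, formed with balanced rules. Then $\xi=\Lambda F(Y)$ satisfies
\[
\big\|\E[\xi\mid\F_v]\big\|_p\lesssim q\,\omega(v)^\beta,\qquad a\le v\le t .
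\]
\end{proposition}

\begin{proof}
We often use that $h/\ell\le2\omega(v)$.

\emph{Step 1: the polynomial.} Let $Z$ be the vector with coordinates $y_i=Y^i_s$ and $z_{i,x}=Y^i_x-Y^i_s$, for $i\le d$ and $x\in\{u,t\}$. With $z_{i,s}=0$ we have $\xi=Q(Z)$, where
\[
Q(y,z)=\Lambda\big[F\big((y_i+z_{i,\tau_i})_{i\le d}\big)\big].
\]
This polynomial has bounded degree and bounded coefficients. Expand $F$ around $y$. Since $\Lambda$ is mixed,
\begin{equation}\label{struct}
\text{every monomial of $Q$ contains $z$-variables with two different first indices.}
\end{equation}
Each coordinate of $Z$ has the form $Z_m=\int f_m\,dM^{i(m)}$, where $f_m$ is $\ell^{-H_i}\varphi^i_{a,s}$ or $\ell^{-H_i}\varphi^i_{s,x}$. Let $Z_m(v)=\int_{-\infty}^vf_m\,dM^{i(m)}$. By Lemma \ref{kernel}(a), for $a\le v\le t$,
\begin{equation}\label{sizes}
\|f_m1_{(-\infty,v]}\|_{L^2}\lesssim
\begin{cases}1&\text{for the variable }y_i,\\
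\mu_i(v):=(h/\ell)^{H_i}\omega(v)^{1-H_i}&\text{for the variable }z_{i,x}.\end{cases}
\end{equation}
Together with \eqref{bdg} and \eqref{struct}, this gives $\|\xi\|_p\lesssim q$. We have used only that $\Lambda$ is mixed, so the same argument shows that
\begin{equation}\label{routebound}
\|A^e_{s,t}-A_{s,t}\|_p\lesssim q .
\end{equation}

\emph{Step 2: frozen covariance.} Let $C$ range over the symmetric $d\times d$ matrices with $C^{ik}=0$ for all uncorrelated pairs. For $a\le v\le t$ define
\[
Q_v(C,\cdot)=\exp\Big(\frac12\sum_{m,m'}C^{i(m)i(m')}\Big(\int_v^tf_mf_{m'}\Big)\partial_m\partial_{m'}\Big)Q .
\]
The exponential series terminates, so $Q_v$ is a polynomial in $(C,y,z)$. If $c$ were equal to $C$ after time $v$, then $Q_v(C,Z(v))$ would be $\E[\xi\mid\F_v]$.

For a polynomial $P$ in $(C,y,z)$, let $|P|_v$ be the sum of the absolute values of its coefficients after each $z_{i,x}$ has been replaced by $\mu_i(v)z_{i,x}$. We claim that
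\begin{equation}\label{claim}
|Q_v|_v\lesssim q\,\omega(v)^\beta .
\end{equation}

Each term of $Q_v$ comes from a monomial of $Q$ by removing some pairs of variables. A removed pair $(m,m')$ contributes an entry of $C$ and a number of modulus at most $\|f_m\|_{L^2}\|f_{m'}\|_{L^2}$. Thus in $|\cdot|_v$ a variable $z_{i,x}$ contributes a factor $O((h/\ell)^{H_i})$ if it is removed, and $\mu_i(v)$ if it remains.

Suppose that some $z_{k,x}$ remains. By \eqref{struct}, the original monomial also contains a $z$-variable with first index $i\ne k$. By \eqref{eps}, the term then contributes at most a multiple of
\[
(h/\ell)^{H_i+H_k}\omega(v)^{1-H_k}\lesssim q\,\omega(v)^{1+H_i-\gamma}\le q\,\omega(v)^\beta .
\]
The terms in which no $z$-variable remains form $Q_v(C,y,0)$. Their coefficients are $O(q)$. This proves \eqref{claim} when $s-v<h$, since then $\omega(v)\ge\frac13$.

\emph{Step 3: the cancellation.} Let $r=s-v\ge h$, so that $h/r\le3\omega(v)$. For a symmetric $d\times d$ matrix $R$ put
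\[
\Phi(R)=\exp\Big(\frac12\sum_{i,k}C^{ik}R_{ik}\partial_i\partial_k\Big)F(y).
\]
This is a polynomial in $(R,C,y)$. All bounds in this step apply to the coefficients of polynomials in $(C,y)$. As $v\ge a$, the kernel of $y_i+z_{i,\tau_i}$ equals $\ell^{-H_i}g_i(\tau_i-\cdot)$ on $[v,t]$. The chain rule gives
\[
Q_v(C,y,0)=\Lambda\big[\Phi(R(\tau))\big],\qquad R_{ik}(\tau)=\ell^{-H_i-H_k}\int_v^tg_i(\tau_i-x)g_k(\tau_k-x)\,dx .
\]
Write $R(\tau)=R^0+D(\tau)+G(\tau)$, where $R^0=R(s,\dots,s)$, $D$ is diagonal and $G$ has zero diagonal. The matrix $R^0$ is bounded. The entry $D_{ii}$ depends only on $\tau_i$, and
\[
0\le D_{ii}=\ell^{-2H_i}\int_r^{r+\tau_i-s}g_i^2\lesssim\frac hr\Big(\frac r\ell\Big)^{2H_i}.
\]
For $i\ne k$,
\begin{equation}\label{G}
\ell^{H_i+H_k}G_{ik}=\int_v^t\varphi^i_{s,\tau_i}\varphi^k_{s,\tau_k}+\int_v^sg_i(s-\cdot)\varphi^k_{s,\tau_k}+\int_v^sg_k(s-\cdot)\varphi^i_{s,\tau_i}.
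\end{equation}
Hence $|G_{ik}|\lesssim q$ by Lemma \ref{kernel}(a),(c). Taylor's formula yields
\begin{equation}\label{taylor}
\Phi(R(\tau))=\Phi(R^0+D(\tau))+\sum_{i<k}\frac{\partial\Phi}{\partial R_{ik}}(R^0)\,G_{ik}(\tau)+O\Big(q\frac hr+q^2\Big).
\end{equation}
The remainder is $O(q\omega(v)^\beta)$ because $\beta<\gamma<1$.

Expand the first term of \eqref{taylor} in powers of the $D_{ii}$. Only monomials containing $D_{ii}D_{jj}$ for some $i\ne j$ survive the application of $\Lambda$. They are bounded by a multiple of
\begin{equation}\label{small}
(h/r)^2(r/\ell)^\gamma=q\,(h/r)^{2-\gamma}\lesssim q\,\omega(v)^\beta .
\end{equation}

In the second term, $\Lambda G_{ik}=0$ unless $j\in\{i,k\}$. Also $\partial\Phi/\partial R_{ij}$ contains the factor $C^{ij}$, so it vanishes for uncorrelated pairs. It remains to bound $\Lambda G_{ij}$ for a correlated pair.

The last two integrals in \eqref{G} each depend on one coordinate of $\tau$, and $\Lambda$ annihilates them. In the first integral we extend the domain to $\R$. By Lemma \ref{kernel}(a), this changes $G_{ij}$ by $O((h/r)^2(r/\ell)^{H_i+H_j})$, which is covered by \eqref{small}. We then replace $\varphi$ by $\psi$. Put $H=\min(H_i,H_j)$. By Lemma \ref{kernel}(a),(b) and $\ell\le1$, this changes $G_{ij}$ by at most a multiple of
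\[
\ell^{-H_i-H_j}h^{1+H}\le(h/\ell)^{1+\eps}=q\,(h/\ell)^\beta\lesssim q\,\omega(v)^\beta .
\]
We are left with
\[
T=\ell^{-H_i-H_j}\,\Lambda\big[\langle\psi^i_{s,\tau_i},\psi^j_{s,\tau_j}\rangle\big].
\]
If $\delta_i+\delta_j>0$, then $|T|\lesssim(h/\ell)^{H_i+H_j}\le(h/\ell)^{1+\eps}$, which suffices. Otherwise the weights of the pair are $\theta^*_{ij}$. For the second functional in \eqref{two}, $T=0$ by \eqref{product}. For the first, \eqref{product}, Lemma \ref{kernel}(d) and \eqref{balance} give
\begin{align*}
\ell^{H_i+H_j}T&=\theta^*_{ij}\langle\psi^i_{u,t},\psi^j_{s,u}\rangle-\theta^*_{ji}\langle\psi^i_{s,u},\psi^j_{u,t}\rangle\\
&=\big(\theta^*_{ij}\sin(\pi\delta_i)-\theta^*_{ji}\sin(\pi\delta_j)\big)J_{ij}(s,u,t)=0 .
\end{align*}
This proves \eqref{claim}.

\emph{Step 4: stochastic covariance.} Put $U_v=Q_v(c_v,Z(v))$. Then $U_t=\xi$, and $\|U_v\|_p\lesssim q\omega(v)^\beta$ by \eqref{bdg}, \eqref{sizes} and \eqref{claim}.

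Let $a\le v'<v''\le t$ with $\omega(v'')\le2\omega(v')$. Apply It\^o's formula to $Q_x(c_{v'},Z(x))$ on $[v',v'']$. The coefficients of $Q_x$ are absolutely continuous in $x$. The stochastic integrals are martingales, since all moments are bounded. We obtain $\E[U_{v''}\mid\F_{v'}]-U_{v'}=\E[K_1+K_2\mid\F_{v'}]$, where
\begin{align*}
K_1&=Q_{v''}(c_{v''},Z(v''))-Q_{v''}(c_{v'},Z(v'')),\\
K_2&=\frac12\sum_{m,m'}\int_{v'}^{v''}(c_x-c_{v'})^{i(m)i(m')}f_m(x)f_{m'}(x)\,\partial_m\partial_{m'}Q_x(c_{v'},Z(x))\,dx .
\end{align*}
Express both terms in the variables $y_i$ and $z_{i,\cdot}/\mu_i(v'')$. By \eqref{sizes}, the kernels of these variables have bounded $L^2$ norms on $(-\infty,v'']$. By \eqref{claim}, the coefficients of $Q_x$ in these variables are $O(q\omega(v'')^\beta)$ for $x\in[v',v'']$. H\"older's inequality and Assumption \ref{A3} now give
\begin{equation}\label{block}
\big\|\E[U_{v''}\mid\F_{v'}]-U_{v'}\big\|_p\lesssim q\,\omega(v'')^\beta(v''-v')^\alpha .
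\end{equation}
Given $v$, apply \eqref{block} between consecutive points $v_k=\max(v,t-(2^k-1)h)$, $k\ge0$. As long as $v_k>v$, we have $\omega(v_k)=2^{-k}$ and $v_k-v_{k+1}\le2^kh$. Since $\alpha>\beta$ and $h/\omega(v)\le2$,
\[
\big\|\E[\xi\mid\F_v]-U_v\big\|_p\lesssim q\sum_{k\ge0:\ 2^k\le1/\omega(v)}2^{-k\beta}(2^kh)^\alpha\lesssim q\,\omega(v)^\beta .
\]
Together with the bound on $U_v$, this proves the proposition.
\end{proof}

\subsubsection{Summation over a partition}
For a partition $\Pi$ of $[a,b]$, let $A(\Pi)=\sum_{[s,t]\in\Pi}A_{s,t}$. Let $\hat A(\Pi)$ be the corresponding sum of the $A^e_{s,t}$, with the random routes.

\begin{proposition}\label{sew}
Let $\Pi,\Pi'$ be partitions of $[a,b]$ with mesh at most $\Delta$. For any two balanced rules,
\[
\|\hat A(\Pi)-\hat A'(\Pi')\|_p\lesssim(\Delta/\ell)^\eps,\qquad\|\hat A(\Pi)\|_p\lesssim1 .
\]
\end{proposition}

\begin{proof}
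The second bound follows from the first with $\Pi'=\{a,b\}$ and $\Delta=\ell$.

Conditionally on $\F$, the terms of $\hat A(\Pi)-A(\Pi)$ are independent and centred. By Burkholder's inequality and \eqref{routebound},
\[
\|\hat A(\Pi)-A(\Pi)\|_p\lesssim\Big(\sum_{[s,t]\in\Pi}\Big(\frac{t-s}\ell\Big)^{2\gamma}\Big)^{1/2}\le(|\Pi|/\ell)^{\gamma-1/2}\le(\Delta/\ell)^\eps .
\]
So we may drop the hats.

We use the following consequence of Proposition \ref{key}. Take non-overlapping intervals $I\subset[a,b]$ with lengths in $(h/2,h]$, where $h\le\ell$. Let $\xi_I$ be a sum of at most two variables as in that proposition, with all their times in $I$. Then
\[
\|\E[\xi_I\mid\F_v]\|_p\lesssim\Big(\frac h\ell\Big)^\gamma\Big(\frac h{h+\max I-v}\Big)^\beta,\qquad a\le v\le\max I .
\]
Indeed, for $v\ge\max I-2h$ the bound on $\|\xi_I\|_p$ is enough. For smaller $v$, every $t\in I$ satisfies $t-v\ge(h+\max I-v)/3$. Lemma \ref{mixingale} gives
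\begin{equation}\label{layer}
\Big\|\sum_I\xi_I\Big\|_p\lesssim(h/\ell)^{\gamma+\beta-1}=(h/\ell)^\eps .
\end{equation}

Let $\Pi_m$ be the set of intervals of $\Pi$ with length in $(2^{-m-1}|\Pi|,2^{-m}|\Pi|]$. Applying \eqref{layer} to each $\Pi_m$, we get $\|A(\Pi)-A'(\Pi)\|_p\lesssim(|\Pi|/\ell)^\eps$. By passing through a common refinement, it remains to treat a single rule and $\Pi'\supset\Pi$.

We use the dyadic decomposition of \citet[Lemma 2.14]{Le20}. For a closed interval $I$, let $s'$ and $t'$ be the first and last points of $\Pi'$ in $I$, and put
\[
\mathcal E(I)=A_{s',t'}-\sum_{[s,t]\in\Pi',\ [s,t]\subset I}A_{s,t}.
\]
Put $\mathcal E(I)=0$ if $I$ contains no point of $\Pi'$. Then $\mathcal E(I)=0$ for all sufficiently short $I$. If $I^-,I^+$ are the closed halves of $I$, the variable $\xi_I=\mathcal E(I)-\mathcal E(I^-)-\mathcal E(I^+)$ is either zero or equal to
\[
(A_{s_1,s_4}-A_{s_1,s_3}-A_{s_3,s_4})+(A_{s_1,s_3}-A_{s_1,s_2}-A_{s_2,s_3})
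\]
for some $s_1\le s_2\le s_3\le s_4$ in $I$. Now $A(\Pi)-A(\Pi')=\sum_{I\in\Pi}\mathcal E(I)$ is the sum of the $\xi_I$ over all dyadic subintervals of the intervals of $\Pi$. Those of generation $k$ inside the intervals of $\Pi_m$ satisfy \eqref{layer} with $h=2^{-m-k}|\Pi|$. Summing over $m,k\ge0$ completes the proof.
\end{proof}

\subsubsection{Iterated integrals}
For a word $w=i_1\cdots i_m$, put $H(w)=H_{i_1}+\dots+H_{i_m}$. Call $w$ \emph{simple} if $w=i^mjk^n$ for some $m,n\ge0$ and some letters $i,j,k$, which need not be distinct. Non-empty blocks of consecutive letters of a simple word are simple. Moreover,
\begin{equation}\label{words}
H(w)\ge2\gamma>1\qquad\text{if $w$ is non-empty and not simple.}
\end{equation}
To see this, note that such a word has at least four letters, and at least two of them differ from its most frequent letter. It therefore contains two disjoint pairs of positions, each carrying two distinct letters.

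\begin{proposition}\label{iter}
Fix $\chi\in(\frac1{2\gamma},1)$. Let $S$ and $S'$ be the iterated integrals of two staircases, formed with balanced rules and with partitions $\Pi,\Pi'$ of $[0,1]$ of mesh at most $\Delta\le1$. For every non-empty word $w$ and all $0\le s<t\le1$,
\begin{align}
\|S^w_{s,t}\|_p&\lesssim(t-s)^{H(w)},\label{B1}\\
\|S^w_{s,t}-S'^{\,w}_{s,t}\|_p&\lesssim\Delta^{(1-\chi)\eps}(t-s)^{\chi H(w)}.\label{B2}
\end{align}
\end{proposition}

\begin{proof}
By comparing both with a third staircase on $\Pi\cup\Pi'$, we may assume that $\Pi\subset\Pi'$.

On an interval of $\Pi$ of length $h$, the maximal speed of $X^{\Pi,i}$ is $O(h^{H_i-1})$ in every $L^p$. Since $(t-s)h^{H_i-1}\le(t-s)^{H_i}$ for $t-s\le h$, \eqref{B1} holds when $s$ and $t$ lie in the same interval.

Let $w=i^mjk^n$ be simple, and let $a<b$ be points of $\Pi$. In the variables $y_i=\ell^{-H_i}(x_i-X^i_a)$,
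\[
S^w_{a,b}=\frac{\ell^{H(w)}}{m!\,n!}\int y_i^m\,(Y^k_b-y_k)^n\,dy_j ,
\]
where the integral is taken along the staircase over $[a,b]$. Expanding the last power writes the integral as a linear combination of terms $(Y^k_b)^l\hat A(\Pi\cap[a,b])$, for finitely many monomials $F$. Proposition \ref{sew} and H\"older's inequality give
\[
\|S^w_{a,b}\|_p\lesssim\ell^{H(w)},\qquad\|S^w_{a,b}-S'^{\,w}_{a,b}\|_p\lesssim\ell^{H(w)}(\Delta/\ell)^\eps\le\Delta^\eps .
\]
Chen's identity \eqref{chen} extends \eqref{B1} to all $s<t$. The same bound holds for $S'$.

If $t-s\le2\Delta$, then $\|S^w_{s,t}-S'^{\,w}_{s,t}\|_p\lesssim\Delta^\eps$ by \eqref{B1}. Otherwise, let $a<b$ be the first and last points of $\Pi$ in $[s,t]$. By \eqref{chen} and \eqref{B1}, replacing $(s,t)$ by $(a,b)$ changes $S^w$ and $S'^{\,w}$ by $O(\Delta^\eps)$ in $L^p$. So the difference is $O(\Delta^\eps)$ in both cases. Interpolating with \eqref{B1} gives \eqref{B2} for simple words.

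For the other words we use induction on the length. The staircase is Lipschitz and $w$ has at least two letters. Hence the sum of $S^w$ over the dyadic subintervals of $[s,t]$ of generation $k$ tends to zero pathwise as $k\to\infty$. Iterating \eqref{chen} gives
\[
S^w_{s,t}=\sum_{k\ge0}\ \sum_{I\text{ of generation }k}\ \sum_{w=w'w''}S^{w'}_{I^-}S^{w''}_{I^+},
\]
with non-empty $w',w''$. By the induction hypothesis, generation $k$ has $L^p$ norm at most a multiple of $2^k(2^{-k}(t-s))^{H(w)}$. Its contribution to $S^w-S'^{\,w}$ is at most a multiple of $\Delta^{(1-\chi)\eps}2^k(2^{-k}(t-s))^{\chi H(w)}$. Both series converge by \eqref{words} and the choice of $\chi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $\chi$ such that also $\chi\min_jH_j>\eta$, and put $\eps_0=(1-\chi)\eps$. Proposition \ref{iter} and Theorem \ref{facts}(a) give
\[
\|\varrho_\eta(S,S')\|_p\lesssim\Delta^{\eps_0}.
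\]
This holds for any two balanced rules and any coupling of the two families of routes. By completeness there is a common limit $\X$, and letting $|\Pi'|\to0$ gives the stated rate. The staircases converge uniformly to $X$, so $\X$ lies above $X$.

Finally, take partitions containing $s$ and $t$, with two independent families of routes. The bound above shows that the conditional variance of $S^w_{s,t}$ given $\F$ tends to zero in $L^1$. Thus $\X^w_{s,t}$ is the $L^2$ limit of $\E[S^w_{s,t}\mid\F]$, which is a function of $(X_u)_{s\le u\le t}$.
\end{proof}

\subsection{Proofs of Corollary \ref{calc} and Theorem \ref{riemann}}
We need a version of the law of large numbers of \citet{GV17} under our assumptions, with a rate.

\begin{lemma}\label{lln}
Let Assumptions \ref{A1} and \ref{A3} hold, and let $i,j\le d$, possibly equal. If $0<\nu<\min(\alpha,\frac12,1-H_i,1-H_j)$, then for $0<h\le1$,
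\[
\sup_{t\le1}\Big\|h^{-\delta_i-\delta_j}V_h^{ij}(t)-\kappa_{ij}\int_0^tc^{ij}_s\,ds\Big\|_p\lesssim h^\nu .
\]
If $U$ is a continuous process and $\max_k|U^n_k-U_{k/n}|\to0$ in probability, then
\[
n^{\delta_i+\delta_j}\sum_{k\le nt}U^n_k\,\DD X^i\,\DD X^j\ucp\kappa_{ij}\int_0^tU_s\,c^{ij}_s\,ds .
\]
\end{lemma}

\begin{proof}
Consider a grid interval $[s,t]$ of length $h$, and let $f_i=h^{-H_i}\varphi^i_{s,t}$. Its contribution to $h^{-\delta_i-\delta_j}V^{ij}_h$ is $h\xi+h\int f_if_jc^{ij}$, where
\[
\xi=\int f_i\,dM^i\int f_j\,dM^j-\int f_if_jc^{ij}.
\]
By It\^o's product rule, $\E[\xi\mid\F_v]$ is the same expression with all integrals stopped at $v$. By Lemma \ref{kernel}(a), its $L^p$ norm is at most a multiple of $(h/(h+t-v))^{2-H_i-H_j}$, and $2-H_i-H_j>2\nu$. Lemma \ref{mixingale}, with $\beta=\nu$, shows that the terms $h\xi$ sum to $O(h^\nu)$ in $L^p$.

For $h\le r\le1$, the mass of $|f_if_j|$ at distance at least $r$ from $s$ is $O((h/r)^{2\nu})$. Also $\|c_x-c_s\|_p\lesssim\min(1,|x-s|)^\nu$. Summing over dyadic $r$ gives $\|\int f_if_j(c^{ij}-c_s^{ij})\|_p\lesssim h^\nu$. By Lemma \ref{kernel}(a),(b), $\int f_if_j=\kappa_{ij}+O(h^\nu)$. Finally, the Riemann sums of $c^{ij}$ have error $O(h^\nu)$ in $L^p$. This proves the first claim.

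The variables $n^{\delta_i+\delta_j}|\DD X^i\DD X^j|$ have $L^2$ norm $O(1/n)$, so their sum is bounded in probability. If $[0,1]$ is cut into $m\le n$ equal blocks, the largest block sum has $L^2$ norm $O(m^{-1/2})$. Replace $U$ on each block by its value at the left endpoint and apply the first claim. Letting $n\to\infty$ and then $m\to\infty$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{calc}]
The convergence in (i) and (ii) follows from Theorems \ref{main} and \ref{facts}(b). The chain rule holds for each staircase and passes to the limit.

For (iii), note that \eqref{B1} passes to $\X$. By \eqref{local},
\[
\big|\DD Z^j-f_j(X_{(k-1)/n})\DD X^j\big|\le K\,R^j_{n,k},
\]
where $K$ is a.s.\ finite and $\max_k\|R^j_{n,k}\|_2=o(n^{-H_j})$. By the Cauchy--Schwarz inequality these remainders do not contribute to the limit. Now apply Lemma \ref{lln} with $U=f_i(X)f_j(X)$.
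\end{proof}

\begin{proof}[Proof of Theorem \ref{riemann}]
Take $\Pi=\{k/n\}$ and any rule with $\theta_{12}=\theta$, and let $e_k$ be the route of the $k$th interval. At grid times,
\[
\int_0^tf(X^{\Pi,1})\,dX^{\Pi,2}-I_n^\theta(f)_t=\sum_{k\le nt}\big(\theta_{12}(e_k)-\theta\big)\,\DD f(X^1)\,\DD X^2 .
\]
Given $\F$, the terms on the right are independent and centred. Their total conditional variance is at most $K\sum_k(\DD X^1\DD X^2)^2$, with $K$ a.s.\ finite. The last sum has mean $O(n^{-1-2\delta})$, which tends to zero. By Doob's inequality and the continuity of $X$, the left-hand side tends to zero u.c.p. Part (i) now follows from Corollary \ref{calc}(i), and the two statements in (ii) are equivalent.

By the mean value theorem,
\begin{equation}\label{diff}
I_n^\theta(f)_t-I_n^{\theta^*}(f)_t=(\theta-\theta^*)\sum_{k\le nt}U^n_k\,\DD X^1\,\DD X^2,
\end{equation}
where $\max_k|U_k^n-f'(X^1_{k/n})|\to0$ a.s. So (ii) follows from (i) and Lemma \ref{lln}.

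For (iii), observe that $-\delta<1-H_1$ because $\delta_2>-\frac12$, and likewise $-\delta<1-H_2$. We may therefore take $\nu>-\delta$ in Lemma \ref{lln} for both $V^{11}$ and $V^{22}$. Their limits are a.s.\ positive, so $\hat\delta_j-\delta_j=O_{\mathbb P}(n^{-\nu})$. The function \eqref{star} is smooth near $(\delta_1,\delta_2)$, and hence $\hat\theta_n-\theta^*=O_{\mathbb P}(n^{-\nu})$. With $\theta=\hat\theta_n$, the right-hand side of \eqref{diff} is $O_{\mathbb P}(n^{-\nu-\delta})$ uniformly in $t$. This tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}
Let $\delta=\delta_1+\delta_2$. Summing over the intervals $[s,t]$ of the grid $\{k/n\}$, with midpoints $u$, we have
\[
T_n:=I^\theta_n(1)-I^\theta_{2n}(1)=\sum_{[s,t]}\big(\theta X^1_{u,t}X^2_{s,u}-(1-\theta)X^1_{s,u}X^2_{u,t}\big).
\]
This is a Gaussian polynomial of degree two, so $\|T_n\|_4\le3\|T_n\|_2$ by hypercontractivity. By the Paley--Zygmund inequality, convergence of $I_n^\theta(1)$ in probability would force $\|T_n\|_2\to0$. We show that this fails.

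\emph{Case (a).} Let $h=1/(2n)$, and let $\Sigma_j$ be the covariance matrix of $(X^j_{kh})_{0\le k\le2n}$. The spectral density of $X^j$ is a positive multiple of $(\lambda_j^2+x^2)^{-1-\delta_j}$. Integrating only over $|x|\le\pi/h$ shows that the smallest eigenvalue of $\Sigma_j$ is at least a positive multiple of $h^{2H_j}$.

Let $P$ be the matrix of $T_n$ as a bilinear form in the two samples. The coefficients of $X^1_sX^2_t$ and $X^1_tX^2_s$ are $1-\theta$ and $-\theta$. Hence the squared entries of $P$ sum to at least $n/2$. Given $W^1$, the second sample has covariance $(1-\rho^2)\Sigma_2$. Therefore
\[
\E T_n^2\ge(1-\rho^2)\operatorname{tr}(\Sigma_1P\Sigma_2P^\top)\gtrsim n\,h^{2H_1+2H_2}\gtrsim n^{-1-2\delta}\ge1 .
\]

\emph{Cases (b) and (c).} Put
\[
k_\theta=\theta\,\psi^1_{1/2,1}\psi^2_{0,1/2}-(1-\theta)\,\psi^1_{0,1/2}\psi^2_{1/2,1}\in L^1(\R).
\]
Lemma \ref{kernel}(a),(b) and scaling give
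\begin{equation}\label{mean}
\E T_n=n^{-\delta}\int_\R k_\theta(x)\,\frac1n\sum_{l=0}^{n-1}\rho_{(x+l)/n}\,dx+o(1).
\end{equation}
By Lemma \ref{kernel}(d),
\[
\int k_\theta=\big(\theta\sin(\pi\delta_1)-(1-\theta)\sin(\pi\delta_2)\big)J_{12}(0,\tfrac12,1).
\]
In case (b) it follows that $\E T_n\to-\rho\sin(\pi\delta_2)J_{12}(0,\frac12,1)\ne0$, whatever the value of $\theta$.

In case (c), $\int k_\theta=0$ exactly when $\theta=\theta^*$, and $\theta^*\ne\frac12$. As $x\uparrow\frac12$,
\[
k_{\theta^*}(x)\sim(1-2\theta^*)(\tfrac12-x)^\delta,
\]
whereas $\sum_{l\ne0}k_{\theta^*}(x+l)$ stays bounded. So the periodisation of $k_{\theta^*}$ is a non-zero real function with mean zero. Consequently $\hat k:=\int k_{\theta^*}(x)e^{2\pi\mathrm imx}dx\ne0$ for some integer $m\ge1$.

Choose primes $m<n_1<n_2<\cdots$ with $n_{l+1}\ge2n_l$, and set
\[
\rho_x=\frac12+\operatorname{Re}\Big(\zeta\sum_{l\ge1}n_l^{\delta}\,e^{2\pi\mathrm imn_lx}\Big).
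\]
Here $\zeta$ is a positive multiple of the complex conjugate of $\hat k$, small enough that $0<\rho<1$. The function $\rho$ is H\"older continuous of exponent $-\delta$, because $\sum_ln_l^\delta\min(1,n_lh)\lesssim h^{-\delta}$.

For $n=n_l$, the average in \eqref{mean} removes all other terms of the series, since $n_l$ does not divide $mn_{l'}$ for $l'\ne l$. Along this subsequence,
\[
\E T_n=\frac{n^{-\delta}}2\int k_\theta+\operatorname{Re}\Big(\zeta\int k_\theta(x)e^{2\pi\mathrm imx}\,dx\Big)+o(1).
\]
This is unbounded if $\theta\ne\theta^*$, and tends to $\zeta\hat k>0$ if $\theta=\theta^*$.\qed

\appendix
\section{Background results}\label{A}
\subsection{Rough paths}\label{RP}
For a Lipschitz path $x\colon[0,1]\to\R^d$ and a word $w=i_1\cdots i_m$ of length $|w|=m$, let
\[
S^w_{s,t}(x)=\int_{s<u_1<\dots<u_m<t}dx^{i_1}_{u_1}\cdots dx^{i_m}_{u_m}.
\]
The empty word has the value $1$. For $s\le u\le t$, Chen's identity reads
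\begin{equation}\label{chen}
S^w_{s,t}=\sum_{w=w'w''}S^{w'}_{s,u}S^{w''}_{u,t}.
\end{equation}
For $0<\eta<1$ and $N=\lfloor1/\eta\rfloor$, set
\[
\varrho_\eta(S,S')=\max_{1\le|w|\le N}\ \sup_{s<t}\frac{|S^w_{s,t}-S'^{\,w}_{s,t}|}{(t-s)^{\eta|w|}} .
\]
The geometric $\eta$-H\"older rough paths form the completion of the set of all $S(x)$ under $\varrho_\eta$. The following facts can be found in \citet{FV10}, in Appendix A.3 and Chapter 10, respectively. The second goes back to \citet{L98}.

\begin{theorem}\label{facts}
\begin{enumerate}
\item[(a)] Let $\eta<\eta'\le1$, and let $S,S'$ be the iterated integrals of two random Lipschitz paths. Suppose that, for all $p<\infty$, $s<t$ and $1\le|w|\le N$,
\[
\|S^w_{s,t}\|_p+\|S'^{\,w}_{s,t}\|_p\le C_p(t-s)^{\eta'|w|},\qquad\|S^w_{s,t}-S'^{\,w}_{s,t}\|_p\le C_pD(t-s)^{\eta'|w|}.
\]
Then $\|\varrho_\eta(S,S')\|_p\le C_p'D$, where $C'_p$ depends only on $p,d,\eta,\eta'$ and the family of constants $(C_p)$.
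\item[(b)] Let $f$ and $V_1,\dots,V_d$ be as in Corollary \ref{calc}, and fix the starting points. The maps sending $S(x)$ to $\int_0^\cdot f(x)\,dx^j$ and to the solution of $dz=\sum_jV_j(z)\,dx^j$ extend continuously to geometric rough paths $\mathbf x$, with values in the continuous paths with the uniform norm. For a finite $K$ depending on $f$, $x_0$ and $\mathbf x$,
\begin{equation}\label{local}
\Big|\int_s^tf(x)\,dx^j-\sum_{0\le|w|<N}\partial_wf(x_s)\,\mathbf x^{wj}_{s,t}\Big|\le K(t-s)^{(N+1)\eta}.
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{A moment inequality}
The next bound is of the mixingale type studied by \citet{M75}. We include its short proof.

\begin{lemma}\label{mixingale}
Let $p\ge2$, $0<\beta<\frac12$, $\ell=b-a$ and $0<h\le\ell$. Let $t_k\in[a,b]$ satisfy $t_{k+1}-t_k\ge h/2$. Suppose that $\xi_k$ is $\F_{t_k}$-measurable and that
\[
\|\E[\xi_k\mid\F_v]\|_p\le K\Big(\frac h{h+t_k-v}\Big)^\beta,\qquad a\le v\le t_k .
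\]
Then $\|\sum_k\xi_k\|_p\le C_{p,\beta}K(\ell/h)^{1-\beta}$.
\end{lemma}

\begin{proof}
Put $v_{k,m}=\max(a,t_k-(2^m-1)h)$ and $D_{k,m}=\E[\xi_k\mid\F_{v_{k,m}}]-\E[\xi_k\mid\F_{v_{k,m+1}}]$. Then
\[
\xi_k=\E[\xi_k\mid\F_a]+\sum_{m\ge0:\ 2^m\le2\ell/h}D_{k,m}.
\]
By the triangle inequality, the first terms sum to $O(K(\ell/h)^{1-\beta})$ in $L^p$.

We have $D_{k,m}=0$ if $v_{k,m}=a$, and $\|D_{k,m}\|_p\le2K2^{-m\beta}$ otherwise. For fixed $m$, split the indices $k$ into residue classes modulo $2^{m+2}$. Each class has $O(\ell/(2^mh))$ members, and its $D_{k,m}$ are martingale differences. Burkholder's inequality gives
\[
\Big\|\sum_kD_{k,m}\Big\|_p\lesssim K\,2^{m(1/2-\beta)}(\ell/h)^{1/2}.
\]
Summing over $m$ proves the claim.
\end{proof}

\end{document}
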